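\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,mathtools,booktabs,hyperref}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\angles}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal G}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Beyond the Square-Root Rate for the Tikhonov-Regularized\\ Forward Step: Gevrey Operators and a Known Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tikhonov-regularized forward step, also called anchored gradient descent-ascent, solves monotone Lipschitz equations with last-iterate residual \(O(1/\sqrt N)\). The contraction argument behind this rate requires the step size to be as small as the regularization. We show that this requirement can be dropped on very smooth operators. When the horizon \(N\) is known and arithmetic is exact, a constant step size and a geometrically decaying anchor weight give residual \(\widetilde O(N^{-2/3})\) on analytic monotone operators. On monotone operators of Gevrey order \(s\) they give \(\widetilde O(N^{-\alpha_s})\), where \(\alpha_s=\min\{2/3,\,s/(2s-1)\}\). The update is unchanged, and the bounds are dimension-free. For every \(s>1\), we prove that the exponent \(\alpha_s\) is optimal among prescribed schedules with bounded positive steps, anchor weights in \([0,1]\), and nonincreasing regularization strength. If such a schedule must also be independent of the horizon, the optimal exponent is \(1/2\) for every \(s>1\).
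\end{abstract}

\section{Introduction}

A monotone equation asks for a zero \(x^*\) of a monotone operator \(F\). Convex minimization and convex-concave saddle point problems are the standard examples. We measure an iterate by its residual \(\norm{F(x)}\).

The forward step \(x\mapsto x-\eta F(x)\) can diverge on such problems. A pull toward the starting point \(x_0\) restores convergence:
\begin{equation}\label{eq:method}
 x_{k+1}=x_k-\eta_kF(x_k)-\delta_k(x_k-x_0).
\end{equation}
Chen \cite{chen} reads \eqref{eq:method} as a forward step on the regularized operator \(F+\mu_k(\cdot-x_0)\), where \(\mu_k=\delta_k/\eta_k\). For \(L\)-Lipschitz \(F\) and \(\norm{x_0-x^*}\le R\), Theorem~1 of that paper gives
\begin{equation}\label{eq:chen}
 \norm{F(x_N)}\le\frac{24LR}{\sqrt{N+3}}
 \qquad\text{when}\qquad
 \delta_k=\frac4{k+4},\quad \eta_k=\frac{\sqrt{\delta_k}}{2L}.
\end{equation}
The same order is obtained in \cite{surina,cai}. Extragradient and past-extragradient versions of the method reach \(O(LR/N)\) \cite{chen,yoon}.

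The square root has a simple source. Take \(L=R=1\). A residual of \(\eps\) calls for \(\mu_k\) of order \(\eps\), and for \(\sum_k\eta_k\) of order at least \(1/\eps\). On a plane rotation, the update is a contraction only if \(\eta_k<2\mu_k\). These requirements together cost \(\eps^{-2}\) steps. A rotation is linear, so one might expect that smoothness of \(F\) cannot help.

We show that it does help. The iterates can continue to follow the regularization path long after the updates have become expansive. How long they can do so depends on the growth of the derivatives of \(F\). We measure this growth on the Gevrey scale \(\norm{D^pF}\le C^p(p!)^s\), where \(s=1\) is the analytic case.

\paragraph{Contributions.}
Put
\[
 \bar s=\max\{s,2\},\qquad
 \alpha_s=\frac{\bar s}{2\bar s-1}=\min\Bigl\{\frac23,\frac{s}{2s-1}\Bigr\}.
\]
Theorem~\ref{thm:upper} shows that \eqref{eq:method} attains residual \(O(LR(\log^2N/N)^{\alpha_s})\) on monotone operators of Gevrey order \(s\ge1\), in exact arithmetic. The step size is constant and the anchor weight decays geometrically. Both are tuned to \(N\) and to the smoothness constants. In particular, the exponent \(2/3\) is attained on every real-analytic monotone equation in \(\mathbb R^d\) that has a solution.

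The lower bounds concern prescribed schedules with bounded \(\eta_k>0\), with \(\delta_k\in[0,1]\), and with nonincreasing \(\mu_k\). Theorem~\ref{thm:lower} shows that, for every \(s>1\), no such schedule has an exponent larger than \(\alpha_s\). Thus the benefit of smoothness stops growing at \(s=2\): the exponent is \(2/3\) throughout \(1<s\le2\). Theorem~\ref{thm:anytime} shows that if the schedule does not depend on the horizon, then the exponent \(1/2\) in \eqref{eq:chen} is optimal for every \(s>1\). Our lower bounds do not cover the endpoint \(s=1\).

\paragraph{Organization.}
Section~\ref{sec:setup} defines the operator classes and schedules and reviews earlier work. Section~\ref{sec:principle} explains the mechanism and proves a curvature estimate. Section~\ref{sec:main} proves the three theorems, and Section~\ref{sec:conclusion} lists what remains open. Two elementary tools are collected in the appendices.

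\section{Background and Preliminaries}\label{sec:setup}

\subsection{Problem Setup}

Let \(\mathcal H\) be a real Hilbert space with an anchor \(x_0\). An operator \(F:\mathcal H\to\mathcal H\) is \emph{monotone} if \(\angles{F(x)-F(y),x-y}\ge0\) for all \(x,y\). For \(s,K\ge1\) and \(L,R>0\), the class \(\G^s_K(L,R)\) consists of the monotone \(C^\infty\) operators, on any such space, that have a zero within distance \(R\) of \(x_0\) and satisfy
\begin{equation}\label{eq:gevrey}
 \norm{D^pF(x)}\le L\,(K/R)^{p-1}(p!)^s
 \qquad\text{for } p\ge1,\ \norm{x-x_0}\le4R.
\end{equation}
Derivatives carry the operator norm of multilinear maps. The classes increase with \(s\) and \(K\). By Cauchy's estimates, every real-analytic monotone operator on \(\mathbb R^d\) with a zero belongs to some \(\G^1_K(L,R)\). No cocoercivity or strong monotonicity is assumed. The proof of \eqref{eq:chen} uses only points within \(3R\) of the anchor, so that bound holds on all these classes.

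In the proofs we translate and rescale so that \(x_0=0\) and \(L=R=1\). For \(\mu>0\), the operator \(F+\mu I\) then has a unique zero, whose norm is at most \(1\). This is \cite[Lemmas 1 and 2]{chen}, where the proofs need only continuity and monotonicity. Since \(F+\mu I\) is \(\mu\)-strongly monotone, it follows that
\begin{equation}\label{eq:bounded}
 \norm{F(x)+\mu x}\le\mu\quad\Longrightarrow\quad\norm x\le2.
\end{equation}
We identify \(\mathbb C\) with the Euclidean plane and write \(\ii\) for the imaginary unit. The notation \(\widetilde O\) hides powers of \(\log N\).

\subsection{Schedules}

A \emph{schedule} is a finite or infinite sequence \((\eta_k,\delta_k)\), fixed before the operator is chosen. It may depend on \(s,K,L,R\). For a constant \(B\ge1\), we call it \emph{\(B\)-admissible} if
\[
 0<\eta_k\le B/L,\qquad 0\le\delta_k\le1,\qquad
 \mu_k\coloneqq\delta_k/\eta_k\ \text{ is nonincreasing}.
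\]
The last condition says that the regularization is never strengthened. The step sizes themselves may oscillate. The schedules of \cite{chen,surina,cai} for \eqref{eq:method} are \(1\)-admissible, as is the one in Theorem~\ref{thm:upper}.

\subsection{Related Work}

\paragraph{The regularized forward step.}
Iterative regularization of monotone problems goes back to Bakushinskii and Polyak \cite{bakushinskii}, and anchoring to Halpern \cite{halpern}. Ryu, Yuan and Yin \cite{ryu} obtained every residual exponent below \(1/2\) for \eqref{eq:method}. Chen \cite{chen} and Surina et al.\ \cite{surina} reached \(1/2\), and Cai and Zheng \cite{cai} extended this to monotone inclusions. These results need only Lipschitz continuity and hold at every iteration. Theorem~\ref{thm:upper} obtains a larger exponent from more smoothness and a fixed horizon.

\paragraph{Other routes to faster rates.}
Anchored extragradient methods attain \(O(LR/N)\), which is the optimal order for first-order methods \cite{yoon}. Shugart and Altschuler \cite{shugart} make gradient descent-ascent converge through step sizes that are sometimes negative and differ between the players. Wu et al.\ \cite{wu} accelerate extragradient on biaffine problems through the choice of step sizes. We study the single update \eqref{eq:method}, with positive scalar steps, on nonlinear operators. We do not improve the oracle complexity of monotone equations.

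\paragraph{Delayed loss of stability.}
A solution of an analytic system with a slowly varying parameter can stay near an equilibrium well after it turns unstable. Neishtadt \cite{neishtadt} proved this for differential equations. For maps, see Baesens \cite{baesens}, Fruchard \cite{fruchard} and the survey \cite{survey}. Our upper bound exploits this phenomenon. The additional difficulty here is uniformity: the estimates must hold over a whole class of operators, in any dimension, while the Jacobian along the path may become singular as the regularization vanishes.

\paragraph{Analytic tools.}
Lemma~\ref{lem:curvature} combines Glaeser's inequality \cite{glaeser} with the identity, familiar from Korn's inequality, that recovers second derivatives from the symmetric gradient. Antonakopoulos and Wright \cite{antonakopoulos} use a curvature estimate of this kind to analyze Newton continuation for monotone equations. Weights with a shrinking radius are standard in Cauchy--Kovalevskaya arguments \cite{nirenberg}. Smoothing by repeated box convolutions is taken from \cite[\S1.3]{hormander}.

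\section{Tracking an unstable regularization path}\label{sec:principle}

\subsection{Smoothness in place of contraction}

This subsection is informal. Let \(L=R=1\), and let the step size be a constant \(h\). Regard the iterates as samples of a curve \(X(t)\) at times \(t=kh\). The velocity \(V=X'\) satisfies
\[
 \norm{V(t+h)}^2=\norm{V(t)}^2+2\angles{V(t+h)-V(t),V(t)}+\norm{V(t+h)-V(t)}^2.
\]
Monotonicity controls the middle term, up to the drift of the regularization. A contraction argument bounds the last term by about \(h^2\norm V^2\) and pays for it with the regularization. But this term is also about \(h^2\norm{X''}^2\), which is much smaller if the curve turns slowly.

In the same way, the estimate for \(X''\) involves \(X'''\), and so on. We use the crude bound only at some high order \(m\). This lets us tolerate a total expansion of \(e^{O(m)}\), that is, \(Nh^2\approx m\). Since \(Nh\approx1/\eps\), the number of steps falls from \(\eps^{-2}\) to about \(\eps^{-2}/m\).

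Two effects limit \(m\). The growth of the high derivatives of \(F\) requires \(m\lesssim\eps^{-1/s}\). The terms containing \(D^2F\) and \(D^3F\) require \(m\lesssim\eps^{-1/2}\). These are the two branches of \(\alpha_s\).

\subsection{A curvature estimate from monotonicity}

A norm bound on \(D^2F\) is too weak for this plan. We need to know that \(D^2F\) is small on directions in which the Jacobian dissipates little. For monotone \(F\), the formula
\[
 |v|_x\coloneqq\angles{DF(x)v,v}^{1/2}
\]
defines a seminorm at each point \(x\).

\begin{lemma}[Dissipation controls curvature]\label{lem:curvature}
Let \(F\in\G^s_K(1,1)\), \(\norm x\le2\) and \(H=6^sK^2\). For all unit vectors \(u,v,w\),
\[
 \bigl|\angles{D^2F(x)[u,v],w}\bigr|\le(2+H)\bigl(|u|_x+|v|_x+|w|_x\bigr).
\]
\end{lemma}

\begin{proof}
Write \(\Theta(u,v,w)=\angles{D^2F(x)[u,v],w}\). For \(\xi\ne0\) and \(|t|\le1\), monotonicity and Taylor's theorem give
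\[
 0\le\angles{DF(x+tu)\xi,\xi}\le|\xi|_x^2+t\,\Theta(u,\xi,\xi)+\tfrac H2t^2\norm\xi^2.
\]
Take \(t=\pm|\xi|_x/\norm\xi\), or let \(t\to0^\pm\) if \(|\xi|_x=0\). This yields
\(|\Theta(u,\xi,\xi)|\le(1+H/2)|\xi|_x\norm\xi\). Hence
\[
 W(u;v,w)\coloneqq\Theta(u,v,w)+\Theta(u,w,v)
 =\tfrac12\bigl[\Theta(u,v+w,v+w)-\Theta(u,v-w,v-w)\bigr]
\]
has absolute value at most \((2+H)(|v|_x+|w|_x)\). Since \(\Theta\) is symmetric in its first two arguments,
\[
 2\Theta(u,v,w)=W(u;v,w)+W(v;u,w)-W(w;u,v),
\]
and the claim follows.
\end{proof}

\section{Main Results}\label{sec:main}

The table lists the supremum of the exponents \(\alpha\) for which \(B\)-admissible schedules can guarantee \(\norm{F(x_N)}=O(LRN^{-\alpha})\). The entries do not depend on \(K\) or \(B\).

\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Operator class} & \textbf{Horizon known} & \textbf{One schedule for all \(N\)}\\
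\midrule
Gevrey, \(s\ge2\) & \(s/(2s-1)\) & \(1/2\)\\
Gevrey, \(1<s\le2\) & \(2/3\) & \(1/2\)\\
Analytic, \(s=1\) & at least \(2/3\) & at least \(1/2\)\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A Faster Schedule}

\begin{theorem}[Residual Bound for Geometric Regularization]\label{thm:upper}
For \(s,K\ge1\) there is a constant \(\theta=\theta(s,K)\in(0,1)\) with the following property. Let \(0<\eps\le1/3\), and let \(N\) be an integer with
\[
 N\ge\theta^{-5}\eps^{-(2-1/\bar s)}\log^2(1/\eps).
\]
Run \eqref{eq:method} with
\[
 \eta_k=\frac hL,\qquad \delta_k=h\,\eps^{k/N},\qquad\text{where }h=\frac{\log(1/\eps)}{\theta^2\eps N}.
\]
Then \(\norm{F(x_N)}\le4\eps LR\) for every \(F\in\G^s_K(L,R)\). In particular, for large \(N\) the choice \(\eps=(\theta^{-5}\log^2N/N)^{\alpha_s}\) gives
\[
 \norm{F(x_N)}=O\bigl(LR\,(\log^2N/N)^{\alpha_s}\bigr).
\]
\end{theorem}

For small \(\eps\) and the smallest permitted \(N\), roughly the last \(N/\bar s\) updates are expansive on a rotation. An error made in one update can then grow by a factor of up to \(e^{Nh^2/2}\), where \(Nh^2\) is of order \(\eps^{-1/\bar s}\). The theorem concerns exact iterates, and we do not propose the schedule for fixed-precision computation.

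\paragraph{Proof outline.}
We extend the schedule smoothly to all real times, making it constant in the distant past. The update then has a smooth solution \(X(t)\) that starts at a regularized zero. Lemma~\ref{lem:regularity} bounds about \(\eps^{-1/\bar s}\) derivatives of this curve simultaneously. The bound on the first derivative controls its residual. Finally, the early updates bring \(x_k\) so close to \(X(kh)\) that the later expansion cannot separate them.

\subsubsection{Preparatory Lemmas}

Since the classes increase with \(s\), we may assume \(s\ge2\). Let \(\theta\le1/(14K)\). In this subsection, \(C\) denotes constants that depend on \(s,K\) but not on \(\theta\). Set
\[
 m=\eps^{-1/s},\quad M=\lfloor m\rfloor,\quad a=\theta\eps m,\quad
 \kappa=\theta^2\eps,\quad \tau=2m^2,\quad T=Nh=\frac{\log(1/\eps)}\kappa.
\]
Then \(\delta_k=he^{-\kappa kh}\). From \(\eps m^2\le1\) and the assumption on \(N\) we get
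\begin{equation}\label{eq:params}
 a\le\theta\sqrt\eps,\quad am^{s-1}=\theta,\quad \kappa\tau\le1,\quad
 T\ge\theta^{-2}m^2,\quad hT\le\theta m,\quad h\le\theta^3.
\end{equation}

\begin{lemma}[Extension of the schedule]\label{lem:extension}
There is a nonincreasing \(C^M\) function \(\mu:\mathbb R\to(0,e]\) that is constant for \(t\le-\tau\), equals \(e^{-\kappa t}\) for \(t\ge0\), and satisfies
\[
 \frac{|\mu^{(j)}(t)|}{j!}\le6\theta\mu(t)\,\frac{a\,m^{-j}}{j^2},\qquad1\le j\le M.
\]
\end{lemma}

\begin{proof}
Let \(f(t)=e^{-\kappa\max\{t,-\tau\}}\), and let \(b\) be the uniform probability density on \([0,2m]\). Its convolution power \(b^{*M}\) is supported in \([0,\tau]\). Put
\[
 \mu=Z^{-1}f*b^{*M},\qquad Z=\int e^{\kappa r}b^{*M}(r)\,dr\ge1.
\]
All claims except the derivative bound follow directly.

To bound \(\mu^{(j)}\), put one derivative on \(f\) and the others on \(j-1\) distinct factors \(b\). The measure \(b'\) has total variation \(1/m\). Also \(|f'|\le\kappa f\), and \(f(t)\le f(t-r)\le ef(t)\) for \(0\le r\le\tau\). Thus \(|\mu^{(j)}|\le e\kappa m^{1-j}\mu\). Now use \(\kappa m=\theta a\) and \(j^2\le2\,j!\).
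\end{proof}

For \(t\le-\tau\), let \(X(t)\) be the zero of \(F+\mu(-\tau)I\). Extend \(X\) to \(\mathbb R\) by
\begin{equation}\label{eq:curve}
 X(t+h)=X(t)-hg(t),\qquad g(t)\coloneqq F(X(t))+\mu(t)X(t).
\end{equation}
This identity then holds for every real \(t\), and \(X\) is constant on \((-\infty,-\tau+h]\). If \(X\) is \(C^M\) on a half-line \((-\infty,t)\), then \eqref{eq:curve} makes it \(C^M\) on \((-\infty,t+h)\). So \(X\) is \(C^M\) everywhere. For \(1\le n\le M\), define
\[
 V_n(t)=\frac{X^{(n)}(t)}{n!},\qquad q(t)=\frac{e^{(t+\tau)/T}}m,\qquad w_n(t)=\frac{a\,q(t)^n}{n^2}.
\]
On \([-\tau,T+h]\) we have \(1/m\le q\le3/m\), and therefore \(w_1\le3\theta\eps\le\eps\).

\begin{lemma}[Regularity of the comparison curve]\label{lem:regularity}
If \(\theta\) is small enough in terms of \(s,K\), then \(\norm{V_n(t)}\le w_n(t)\) for \(1\le n\le M\) and \(-\tau\le t\le T+h\).
\end{lemma}

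\begin{proof}
Write
\[
 y_n(t)=\norm{V_n(t)}/w_n(t),\qquad z_n(t)=|V_n(t)|_{X(t)}/w_n(t).
\]
The \(y_n\) are continuous and vanish on \([-\tau,-\tau+h]\). If the lemma fails, there is a first time \(t_*\le T+h\) at which \(\max_ny_n=1\). In Steps 1--3 we fix \(t\in[-\tau,t_*-h]\), and quantities without an argument are evaluated at \(t\). By \eqref{eq:curve},
\[
 \norm{g(t)}\le\sup_{[t,t+h]}\norm{X'}\le\eps\le\mu(t).
\]
Hence \(\norm{X(t)}\le2\) by \eqref{eq:bounded}, so \eqref{eq:gevrey} and Lemma~\ref{lem:curvature} apply at \(X(t)\).

\paragraph{Step 1: The differentiated equation.}
All summation indices below are positive. The chain rule gives
\[
 g_n\coloneqq g^{(n)}/n!=(DF(X)+\mu I)V_n+Q_n+S_n,
\]
where
\begin{align*}
 Q_n&=\frac12\sum_{i+j=n}D^2F(X)[V_i,V_j],\\
 S_n&=\sum_{p=3}^n\frac1{p!}\sum_{i_1+\dots+i_p=n}D^pF(X)[V_{i_1},\dots,V_{i_p}]
 +\frac{\mu^{(n)}}{n!}X+\sum_{i+j=n}\frac{\mu^{(j)}}{j!}V_i.
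\end{align*}
We have \(\sum_{i+j=n}n^2/(ij)^2=\sum_{i+j=n}(1/i+1/j)^2\le7\). By induction on \(p\),
\[
 \sum_{i_1+\dots+i_p=n}w_{i_1}\cdots w_{i_p}\le(7a)^{p-1}w_n.
\]
For \(3\le p\le M\) we have \(p!\le6m^{p-3}\). By \eqref{eq:params}, the first sum in \(S_n\) therefore has norm at most
\[
 w_n\sum_{p=3}^n(7Ka)^{p-1}(p!)^{s-1}
 \le6^{s-1}(7Ka)^2w_n\sum_{p\ge3}(7K\theta)^{p-3}\le C\theta^2\eps w_n.
\]
By Lemma~\ref{lem:extension}, the other terms of \(S_n\) contribute at most \(6\theta\mu(2+7a)w_n\). Thus
\begin{equation}\label{eq:S}
 \norm{S_n}\le C\theta\mu w_n,\qquad \norm{Q_n}\le Caw_n,\qquad \norm{g_n}\le Cw_n.
\end{equation}

\paragraph{Step 2: The quadratic term.}
Lemma~\ref{lem:curvature} and the bounds \(y_i\le1\) give
\[
 |\angles{Q_n,V_n}|\le Caw_n^2\sum_{i+j=n}\frac{n^2}{i^2j^2}(z_i+z_j+z_n)
 =21Caw_n^2\sum_{i\le n}c_{ni}z_i.
\]
The coefficients \(c_{ni}\ge0\) do not depend on \(t\), and \(\sum_ic_{ni}\le1\). Since \(az_i\le\theta\sqrt\mu\,z_i\le\theta(\mu+z_i^2)\), we obtain
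\begin{equation}\label{eq:Q}
 |\angles{Q_n,V_n}|\le C\theta w_n^2\Bigl(\mu+\sum_{i\le n}c_{ni}z_i^2\Bigr).
\end{equation}

\paragraph{Step 3: The expansive term.}
Let \(I_n=\norm{V_n(t+h)-V_n(t)}\). If \(n<M\), then \(V_n'=(n+1)V_{n+1}\), so
\[
 I_n\le h(n+1)w_{n+1}(t+h)\le hn\,q(t+h)\,e^{nh/T}w_n\le Ch\frac nmw_n.
\]
If \(n=M\), the same final bound follows from \(I_M=h\norm{g_M}\), \eqref{eq:S} and \(M\ge m/2\). Using \(n\le m\) and \(hT\le\theta m\), we get
\begin{equation}\label{eq:I}
 I_n^2\le C\theta h\frac nTw_n^2.
\end{equation}

\paragraph{Step 4: The recurrence.}
Differentiating \eqref{eq:curve} gives \(V_n(t+h)=V_n-hg_n\), and hence
\[
 \norm{V_n(t+h)}^2=\norm{V_n}^2-2h\angles{g_n,V_n}+I_n^2.
\]
Divide by \(w_n^2\) and insert \eqref{eq:S}--\eqref{eq:I}:
\[
 e^{2nh/T}y_n(t+h)^2\le(1-2h\mu)y_n^2-2hz_n^2
 +C\theta h\Bigl(\mu+\frac nT+\sum_{i\le n}c_{ni}z_i^2\Bigr).
\]
Fix \(\theta\) so that \(C\theta\le1/4\) here. Both \(h\mu\) and \(nh/T\) are at most \(1/4\), so \(1/2\le e^{-2nh/T}\le1-nh/T\). With \(\gamma_n=h(\mu+n/T)\), it follows that
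\begin{equation}\label{eq:recurrence}
 y_n(t+h)^2+hz_n^2\le(1-\gamma_n)y_n^2+\frac{\gamma_n}4+\frac h4\sum_{i\le n}c_{ni}z_i^2.
\end{equation}

\paragraph{Step 5: Solving the recurrence.}
Let \(t_j=t_*-jh\) for \(1\le j\le J\), where \(t_J\in[-\tau,-\tau+h)\). Put
\[
 \Pi_{n,j}=\prod_{l=1}^{j-1}(1-\gamma_n(t_l)),\qquad Z_n=h\sum_{j=1}^J\Pi_{n,j}z_n(t_j)^2.
\]
We have \(y_n(t_J)=0\) and \(\sum_j\Pi_{n,j}\gamma_n(t_j)\le1\). Moreover, \(\Pi_{n,j}\le\Pi_{i,j}\) for \(i\le n\). Summing \eqref{eq:recurrence} at the times \(t_j\) with weights \(\Pi_{n,j}\) gives
\[
 y_n(t_*)^2+Z_n\le\tfrac14+\tfrac14\max_iZ_i,\qquad1\le n\le M.
\]
Hence \(\max_iZ_i\le1/3\), and then \(y_n(t_*)^2\le1/3\) for every \(n\). This contradicts the choice of \(t_*\).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{Step 1: The residual of the curve.}
Lemma~\ref{lem:regularity} and \eqref{eq:curve} give \(\norm{g(t)}\le\eps\le\mu(t)\) on \([0,T]\). So \(\norm{X(t)}\le2\) there. Since \(\mu(T)=\eps\),
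\[
 \norm{F(X(T))}\le\norm{g(T)}+\eps\norm{X(T)}\le3\eps.
\]

\noindent\textbf{Step 2: Comparison with the iterates.}
The sequences \(x_k\) and \(X(kh)\) obey the same update. Let \(d_k=\norm{x_k-X(kh)}\), so that \(d_0\le2\). If \(d_k\le2\), both points lie in the ball of radius \(4\), and monotonicity gives
\[
 d_{k+1}^2\le\bigl((1-\delta_k)^2+h^2\bigr)d_k^2\le e^{h^2-\delta_k}d_k^2.
\]
The \(\delta_k\) decrease, so for \(1\le k\le N\),
\[
 \frac1k\sum_{j<k}\delta_j\ge\frac1N\sum_{j<N}\delta_j
 \ge\frac1N\int_0^Te^{-\kappa t}\,dt\ge\frac1{2\kappa N}.
\]
On the other hand, \(h^2=hT/N\le\theta m/N\le1/(4\kappa N)\). Induction now gives \(d_k^2\le4e^{-k/(4\kappa N)}\) for all \(k\le N\). In particular \(d_N\le2e^{-1/(8\kappa)}\le16\kappa\le\eps\). Therefore \(\norm{F(x_N)}\le3\eps+d_N\le4\eps\). \qed

\subsection{A Matching Lower Bound}

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
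Let \(s>1\), \(K,B\ge1\) and \(\alpha>\alpha_s\). There is \(N_0=N_0(s,\alpha,B)\) such that, for every \(B\)-admissible schedule of length \(N\ge N_0\), some \(F\in\G^s_K(L,R)\) on a space of dimension at most \(9\) satisfies
\[
 \norm{F(x_N)}\ge LR\,N^{-\alpha}.
\]
This operator satisfies the derivative bounds \eqref{eq:gevrey} on the whole space.
\end{theorem}

The hard operators are globally \(L\)-Lipschitz, so they also meet the hypotheses of \cite{chen}. It suffices to treat \(K=1\), \(B=1\) and \(\alpha<1\). Indeed, the steps \(\eta_k\) on \(F/B\) produce the same iterates as the steps \(\eta_k/B\) on \(F\). The lost factor \(B\) is absorbed by using a slightly smaller \(\alpha\).

\paragraph{Proof outline.}
One coordinate solves a badly conditioned scalar equation and serves as a clock. If its residual is small, the steps must have a large sum, and so they greatly amplify any disturbance of a rotating coordinate. We create such a disturbance through a weak coupling to slow coordinates. For \(s>2\), the coupling is an oscillating function of the clock. For \(s\le2\), the clock first sets three slow oscillators in motion, and the coupling is a high harmonic of those. In both cases, the amplification exceeds the factor by which the coupling must be scaled down to satisfy \eqref{eq:gevrey}.

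\subsubsection{Preparatory Lemmas}

Fix a \(1\)-admissible schedule and let \(0<\eps\le1/100\). The \emph{clock} \(u_k\) is the sequence produced by \eqref{eq:method} for the scalar operator \(u\mapsto\eps(u-1)\), with \(u_0=0\). Write
\[
 t_k=\sum_{j<k}\eta_j,\qquad \nu_k=\eps+\mu_k,\qquad \sigma_k=\eps-\nu_ku_k.
\]
Then \(u_{k+1}=u_k+\eta_k\sigma_k\). We think of \(t_k\) as time and of \(\sigma_k\) as speed.

\begin{lemma}[The clock]\label{lem:clock}
We have \(0\le u_k\le1\) and \(\sigma_k\le\eps\) for all \(k\). Suppose that \(u_N>3/4\), and let \(k_0\) be the first index with \(u_{k_0+1}>1/8\). Then for all indices \(l\ge k\ge k_0\) of the schedule,
\[
 \nu_k\le9\eps,\qquad \sigma_k>0,\qquad \sigma_l\ge\bigl(1-9\eps(t_l-t_k)\bigr)\sigma_k.
\]
Moreover, every interval \(I\subset[1/4,3/4]\) satisfies
\begin{equation}\label{eq:crossing}
 \eps\sum_{k<N:\,u_k\in I}\eta_k\ \ge\sum_{k<N:\,u_k\in I}\eta_k\sigma_k\ \ge\ |I|-\eps.
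\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \(u_{k+1}=(1-\delta_k)u_k+\eps\eta_k(1-u_k)\). Each increment is at most \(\eps\), so \(u_{k_0}\ge1/9\). Since \(\sigma_{k_0}>0\), this gives \(\nu_{k_0}\le9\eps\). The \(\nu_k\) are nonincreasing, and hence
\[
 \sigma_{k+1}\ge\eps-\nu_ku_{k+1}=(1-\eta_k\nu_k)\sigma_k.
\]
Iterating proves the claims about the speed. Thus the clock is at most \(1/8\) up to index \(k_0\) and strictly increasing afterwards. It crosses \(I\) with increments at most \(\eps\), which gives \eqref{eq:crossing}.
\end{proof}

In the next two lemmas, \(\eps=4N^{-\alpha}\) and we assume \(u_N>3/4\). The constants \(c,C>0\) depend only on \(s,\alpha\), and \(N\) is large in terms of \(s,\alpha\). Define
\[
 \lambda_k=1-\eta_k\nu_k-\frac{\ii\eta_k}2,\qquad
 P_k=\prod_{l=k+1}^{N-1}\lambda_l,\qquad
 T(b)=\sum_{k<N:\,u_k\ge b}\eta_k.
\]
Here \(\lambda_k\) is the multiplier of update \(k\) for the operator \(z\mapsto(\eps+\ii/2)z\) on \(\mathbb C\).

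\begin{lemma}[Amplification]\label{lem:amplification}
There are a constant \(\Delta=\Delta(s,\alpha)>0\), an interval \([b,b+3\Delta]\subset[1/4,1/2]\) and a number \(\Gamma\) such that the following hold, with
\[
 T\coloneqq T(b),\qquad\Lambda\coloneqq\eps^{1-1/\bar s}\,T\log^3N.
\]
\begin{enumerate}
\item[(i)] \(1/(5\eps)\le T\le N\). In particular, \(\eps T+\log N\le C\Lambda\).
\item[(ii)] \(|P_k|\ge e^\Gamma\) whenever \(b\le u_k<b+3\Delta\). As \(N\to\infty\), \(\Gamma/\Lambda\to\infty\) uniformly over schedules.
\item[(iii)] If \(k_0\le k,l<N\) and \(|t_l-t_k|\le1\), then \(\operatorname{Re}(P_l\overline{P_k})\ge0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer \(J\ge1\) with \(\alpha/\alpha_s>1+1/J\), and put \(\Delta=1/(12J)\). By \eqref{eq:crossing},
\[
 1/(5\eps)\le T(1/2)\le T(1/4)\le N.
\]
Divide \([1/4,1/2]\) into \(J\) equal intervals. One of them, \([b,b+3\Delta]\), satisfies
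\(T_+\coloneqq T(b+3\Delta)\ge N^{-1/J}T(b)\). This choice gives (i).

For \(l\ge k_0\) we have \(|\lambda_l|^2\ge(1-18\eps\eta_l)(1+\eta_l^2/4)\), and so \(\log|\lambda_l|\ge c\eta_l^2-C\eps\eta_l\). If \(b\le u_k<b+3\Delta\), the steps after index \(k\) have a sum between \(T_+\) and \(T\). By Cauchy--Schwarz,
\[
 \log|P_k|\ge\Gamma\coloneqq cT_+^2/N-C\eps T.
\]
Since \(T_+^2\ge N^{-1/J}T/(5\eps)\) and \(2-1/\bar s=1/\alpha_s\),
\[
 \frac{T_+^2}{N\Lambda}\ge\frac{\eps^{-1/\alpha_s}}{5N^{1+1/J}\log^3N}\longrightarrow\infty.
\]
This proves (ii).

Finally, \(|\arg\lambda_j|\le2\eta_j/3\) for \(j\ge k_0\). If \(k<l\) and \(t_l-t_k\le1\), then \(\sum_{j=k+1}^l\eta_j\le2\). So the arguments of \(P_k\) and \(P_l\) differ by at most \(4/3<\pi/2\), which proves (iii).
\end{proof}

We next construct the slow coordinates and the coupling. For a smooth complex-valued function on a Euclidean space, write
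\[
 \norm\phi_s=\sup_{p\ge0}\sup_y\frac{\norm{D^p\phi(y)}}{(p!)^s}.
\]
Appendix~\ref{app:gevrey} gives the properties of this norm that we use. A \emph{bump on an interval} is a smooth function with values in \([0,1]\) that is supported in the interior of the interval and equals \(1\) on its middle third. By \eqref{eq:crossing}, a bump \(\psi\) on a subinterval of \([1/4,3/4]\) of length at least \(6\eps\) satisfies
\begin{equation}\label{eq:bump}
 \sum_{k<N}\eta_k\psi(u_k)\ge1.
\end{equation}

\begin{lemma}[Excitation]\label{lem:excitation}
On a Euclidean space \(Y\) of dimension at most \(7\), there are an operator \(E:Y\to Y\), a unit vector \(y^*\) and a function \(\phi:Y\to\mathbb C\) such that:
\begin{enumerate}
\item[(i)] \(E\) is \(\eps/2\)-strongly monotone, \(E(y^*)=0\), and \(\norm{D^pE}\le\frac12(p!)^s\) everywhere for \(p\ge1\);
\item[(ii)] \(\phi(y^*)=0\) and \(\norm\phi_s\le e^{C\Lambda}\);
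\item[(iii)] the iterates \(y_k\) of \eqref{eq:method} for \(E\), with \(y_0=0\), satisfy
\[
 \Bigl|\sum_{k<N}\eta_kP_k\phi(y_k)\Bigr|\ge e^{\Gamma-C\Lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof for \(s>2\)]
Take \(Y=\mathbb R\), \(E(u)=\eps(u-1)\) and \(y^*=1\). Then (i) holds.

By \eqref{eq:crossing}, some index \(k_1\) with \(u_{k_1}\in[b,b+\Delta]\) has speed \(\sigma\coloneqq\sigma_{k_1}\ge\Delta/(2T)\). Put
\[
 \ell=\frac{\Delta\sigma}{36\eps},\qquad I=[u_{k_1},u_{k_1}+\ell]\subset[b,b+2\Delta].
\]
Then \(1/\ell\le C\eps T\). Also \(\ell\ge6\eps\), because \(T\le N\) and \(\eps^2N\to0\). By Lemma~\ref{lem:clock}, \(\sigma_k\ge\sigma/2\) as long as \(0\le t_k-t_{k_1}\le1/(18\eps)\). At any later index the clock has advanced by at least \(\sigma/(36\eps)>\ell\), so it has left \(I\). Therefore
\[
 |u_l-u_k|\ge\tfrac\sigma2|t_l-t_k|\qquad\text{whenever }u_k,u_l\in I.
\]

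Since \(s-1>1\), Lemma~\ref{lem:gevrey} supplies a bump \(\psi\) on \(I\) with \(\norm\psi_s\le Ce^{1/\ell}\). Apply Lemma~\ref{lem:sums} to the indices with \(u_k\in I\), taking
\[
 c_k=\eta_k\psi(u_k)P_k,\qquad\vartheta_k=u_k,\qquad\rho=\sigma/2.
\]
Its hypothesis holds by Lemma~\ref{lem:amplification}(iii) when \(|t_l-t_k|\le1\), and by the separation just proved otherwise. By \eqref{eq:bump}, \(\max_k|c_k|\ge e^\Gamma/N\). We obtain an integer \(j\) with \(|j|\le CT\log N\) for which \(\phi(u)=\psi(u)e^{\ii ju}\) satisfies (iii).

Finally, \(\phi(1)=0\). Lemma~\ref{lem:gevrey} and \(\eps T\ge1/5\) give
\[
 \log\norm\phi_s\le C\eps T+C(T\log N)^{1/s}\le C\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof for \(1<s\le2\)]
Now \(\alpha>2/3\). Put \(\omega=\sqrt\eps/\log N\), so that \(\omega^3N\le1\).

\paragraph{Step 1: The operator.}
Let \(\psi_1\) be a bump on \([b,b+\Delta]\), and let \(\psi_3\) be a bump on \([b+2\Delta,b+3\Delta]\). Let \(\psi_2:\mathbb R\to[0,1]\) vanish for \(u\le b+\Delta\) and equal \(1\) for \(u\ge b+2\Delta\). By Lemma~\ref{lem:gevrey}, all three can be chosen with \(\norm{\cdot}_s\le C\). The function \(\beta(v)=v/(1+|v|^2)\) on \(\mathbb C\) also has \(\norm\beta_s\le C\).

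On \(Y=\mathbb R\times\mathbb C^3\), define \(E=(E_0,E_1,E_2,E_3)\) by \(E_0=\eps(u-1)\) and
\[
 E_r=\eps v_r+\frac{v_r-\beta(v_r)}{\log N}+\ii\omega^r\psi_2(u)\beta(v_r)-\frac{\psi_1(u)}{N^2},
 \qquad r=1,2,3.
\]
The last term displaces \(v_r\) from zero, and the third term later makes it rotate. The second term keeps the operator monotone. The point \(y^*=(1,0,0,0)\) is a zero. Every coefficient tends to zero with \(N\), so the derivative bounds in (i) hold.

\paragraph{Step 2: Strong monotonicity.}
Write \(m(v)=|v|^2/(1+|v|^2)\). Then
\[
 D\beta(v)w=(1-m)w-2(1-m)^2\angles{v,w}v.
\]
Consequently
\[
 \angles{w-D\beta(v)w,w}\ge m|w|^2,\qquad
 |\angles{\ii D\beta(v)w,w}|\le2m|w|^2,\qquad |\beta(v)|^2\le m.
\]
With \(m_r=m(v_r)\), the quadratic form of \(DE\) at a vector \((a,w_1,w_2,w_3)\) is therefore at least
\[
 \eps a^2+\sum_{r=1}^3\Bigl[\eps|w_r|^2+\Bigl(\frac1{\log N}-2\omega\Bigr)m_r|w_r|^2
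 -C\bigl(\omega\sqrt{m_r}+N^{-2}\bigr)|a||w_r|\Bigr].
\]
Young's inequality gives
\[
 C\omega\sqrt{m_r}\,|a||w_r|\le\frac{m_r|w_r|^2}{2\log N}+\frac{C^2\eps a^2}{2\log N}.
\]
Since \(N^{-2}=o(\eps)\) and \(\omega=o(1/\log N)\), the form is at least \(\frac\eps2(a^2+\sum_r|w_r|^2)\). This completes (i).

\paragraph{Step 3: The motion of the oscillators.}
The first coordinate of \(y_k\) is the clock. The other coordinates satisfy
\begin{align*}
 v_{r,k+1}&=\xi_{r,k}v_{r,k}+N^{-2}\eta_k\psi_1(u_k),\\
 \xi_{r,k}&=1-\eta_k\Bigl(\nu_k+\frac{m(v_{r,k})}{\log N}\Bigr)
 -\ii\eta_k\omega^r\psi_2(u_k)\bigl(1-m(v_{r,k})\bigr).
\end{align*}
They vanish until the clock passes \(b\). From then on \(\eps\le\nu_k\le9\eps\). If also \(|v_{r,k}|\le1/N\), then
\[
 1-10\eps\eta_k\le\operatorname{Re}\xi_{r,k}\le1-\eps\eta_k,\qquad
 |\xi_{r,k}|^2\le(1-\eps\eta_k)^2+\eta_k^2\omega^2\le1.
\]
Induction gives \(|v_{r,k}|\le k/N^2\le1/N\) throughout the run.

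While \(u_k\le b+\Delta\), these multipliers are positive reals, so the forcing terms add without cancellation. Afterwards the forcing is zero. By \eqref{eq:bump},
\begin{equation}\label{eq:amplitude}
 |v_{r,k}|\ge N^{-2}e^{-C\eps T}\qquad\text{whenever }u_k>b+\Delta.
\end{equation}

Let \(\mathcal K\) be the set of consecutive indices with \(b+2\Delta<u_k<b+3\Delta\). For \(k\in\mathcal K\),
\[
 \tfrac12\eta_k\omega^r\le-\arg\xi_{r,k}\le\tfrac32\eta_k\omega^r.
\]
Define \(\vartheta_k\in\mathbb R^3\) by \(\vartheta_{k,r}=2\arg v_{r,k}\), choosing the branches so that successive differences equal \(2\arg\xi_{r,k}\). Suppose that \(k,l\in\mathcal K\) and \(d=|t_l-t_k|>1\). Since \(d\le N\le\omega^{-3}\), some \(r\in\{1,2,3\}\) satisfies \(\omega<\omega^rd\le1\). For this \(r\),
\begin{equation}\label{eq:separation}
 \omega\le|\vartheta_{l,r}-\vartheta_{k,r}|\le3.
\end{equation}

\paragraph{Step 4: The coupling.}
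Let \(Q\le C\eps^{-1/2}\log^2N\) be the integer in Lemma~\ref{lem:sums} for \(\rho=\omega\). By \eqref{eq:separation} and Lemma~\ref{lem:amplification}(iii), that lemma applies to
\[
 c_k=\eta_k\psi_3(u_k)P_k\prod_{r=1}^3|\beta(v_{r,k})|^{2Q},\qquad k\in\mathcal K.
\]
It gives \(j\in\{-Q,\dots,Q\}^3\) with \(|\sum_kc_ke^{\ii j\cdot\vartheta_k}|\ge\frac12\max_k|c_k|\). This is exactly the sum in (iii) for
\[
 \phi(u,v_1,v_2,v_3)=\psi_3(u)\prod_{r=1}^3\beta(v_r)^{Q+j_r}\,\overline{\beta(v_r)}^{\,Q-j_r}.
\]
By \eqref{eq:bump} and \eqref{eq:amplitude},
\[
 \log\max_k|c_k|\ge\Gamma-CQ(\log N+\eps T)\ge\Gamma-C\Lambda,
\]
which proves (iii). The product estimate of Lemma~\ref{lem:gevrey} gives \(\norm\phi_s\le e^{CQ}\le e^{C\Lambda}\). Since \(\phi(y^*)=0\), (ii) holds as well.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Step 1: A slow clock.}
Let \(\eps=4N^{-\alpha}\). If \(u_N\le3/4\), the scalar operator \(\eps(u-1)\) already has residual at least \(\eps/4=N^{-\alpha}\). So assume \(u_N>3/4\).

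\smallskip
\noindent\textbf{Step 2: The hard operator.}
Take \(E\) and \(\phi\) from Lemma~\ref{lem:excitation}. On \(Y\times\mathbb C\), define
\[
 F(y,z)=\Bigl(E(y),\ \bigl(\eps+\tfrac\ii2\bigr)z-\eps\frac{\phi(y)}{\norm\phi_s}\Bigr).
\]
It vanishes at the unit vector \((y^*,0)\). The quadratic form of its Jacobian at \((a,w)\) is at least
\[
 \tfrac\eps2\norm a^2+\eps|w|^2-\eps\norm a|w|\ge0.
\]
Also \(\norm{D^pF}\le(\frac12+2\eps)(p!)^s\) everywhere for \(p\ge1\). Hence \(F\in\G^s_1(1,1)\).

\smallskip
\noindent\textbf{Step 3: The final residual.}
The last coordinate satisfies \(z_0=0\) and \(z_{k+1}=\lambda_kz_k+\eps\eta_k\phi(y_k)/\norm\phi_s\). Thus
\[
 |z_N|=\frac\eps{\norm\phi_s}\Bigl|\sum_{k<N}\eta_kP_k\phi(y_k)\Bigr|\ge e^{\Gamma-C\Lambda}.
\]
By Lemma~\ref{lem:amplification}, this tends to infinity uniformly over schedules. For large \(N\) we conclude that \(\norm{F(x_N)}\ge|z_N|/2-\eps\ge1\). \qed

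\subsection{Schedules Without a Horizon}

The schedule in Theorem~\ref{thm:upper} stops before the expansion can expose the small disturbances created along the way. A schedule that runs forever cannot do this.

\begin{theorem}[Necessity of the Horizon]\label{thm:anytime}
Let \(s>1\), \(K,B\ge1\) and \(\alpha>1/2\). For every infinite \(B\)-admissible schedule, there are infinitely many \(N\) for which some \(F\in\G^s_K(L,R)\), depending on \(N\) and acting on a space of dimension at most \(3\), satisfies \(\norm{F(x_N)}\ge LR\,N^{-\alpha}\).
\end{theorem}

\begin{proof}
As before, assume \(K=B=1\) and \(\alpha<1\). Suppose that the conclusion fails. Then for every large \(N\), the clock with \(\eps=4N^{-\alpha}\) has \(u_N>3/4\). Lemma~\ref{lem:clock} gives
\begin{equation}\label{eq:anytime}
 t_N\ge\tfrac3{16}N^\alpha,\qquad\mu_N\le32N^{-\alpha}.
\end{equation}

Fix one such large index \(n\), put \(\eps=4n^{-\alpha}\le1/100\), and run this clock forever. By Lemma~\ref{lem:clock}, the value \(u_n\) is at positive distance from \(1\) and from the set \(\{u_k:k\ne n\}\). Choose \(\phi\) with \(\norm\phi_s\le1\) that is positive at \(u_n\) and vanishes at those other points. For \(N\ge1/\eps\), the operator
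\[
 F(u,z)=\Bigl(\eps(u-1),\ \bigl(\tfrac1N+\tfrac\ii2\bigr)z-\tfrac1N\phi(u)\Bigr)
\]
on \(\mathbb R\times\mathbb C\) lies in \(\G^s_1(1,1)\), by the same check as in the preceding proof. With \(\nu_k'=\mu_k+1/N\) and \(N>n\), its last coordinate is
\[
 z_N=\frac{\eta_n\phi(u_n)}N\prod_{k=n+1}^{N-1}\Bigl(1-\eta_k\nu_k'-\frac{\ii\eta_k}2\Bigr).
\]
Since \(2\eta_k\nu_k'\le\eta_k^2/8+8(\nu_k')^2\), each factor has squared modulus at least
\[
 (1+\eta_k^2/8)\bigl(1-8(\nu_k')^2\bigr).
\]
Here \(\nu_k'\le9\eps\). By \eqref{eq:anytime} and \(\alpha>1/2\), the sums \(\sum_{n<k<N}(\nu_k')^2\) are bounded in \(N\). Meanwhile, for some \(c>0\) and all large \(N\),
\[
 \sum_{n<k<N}\eta_k^2\ge(t_N-t_{n+1})^2/N\ge cN^{2\alpha-1}.
\]
Hence \(|z_N|\to\infty\). The residual is at least \(|z_N|/2-1/N\), a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Contraction is sufficient for tracking a Tikhonov path, but on very smooth operators it is not necessary. With a known horizon, the regularized forward step reaches the residual exponent \(\min\{2/3,s/(2s-1)\}\) on Gevrey operators of order \(s\). For \(s>1\) this exponent is optimal among admissible schedules, and it falls back to \(1/2\) when one admissible schedule must serve every horizon.

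Several questions remain. Our lower bounds use compactly supported functions, so they do not decide whether \(2/3\) is optimal for analytic operators. They also leave out adaptive rules, unbounded or negative steps, and schedules that raise the regularization again. The exact logarithmic factors are unknown.

\appendix
\numberwithin{lemma}{section}

\section{Gevrey Norms}\label{app:gevrey}

\begin{lemma}\label{lem:gevrey}
Let \(s>1\).
\begin{enumerate}
\item[(i)] \(\norm{fg}_s\le C_s\norm f_s\norm g_s\), and \(\norm{e^{\ii ju}}_s\le e^{s|j|^{1/s}}\) for real \(j\).
\item[(ii)] Every interval of positive finite length carries a bump with finite norm \(\norm\cdot_s\). There is also a function of finite norm, with values in \([0,1]\), that equals \(0\) to the left of the interval and \(1\) to its right.
\item[(iii)] \(\norm{f(\cdot/\ell)}_s\le e^{1/\ell}\norm f_{s-1}\) for \(\ell>0\).
\item[(iv)] The function \(\beta(v)=v/(1+|v|^2)\) on \(\mathbb C\) has \(\norm\beta_s<\infty\).
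\end{enumerate}
\end{lemma}

\begin{proof}
(i) Leibniz's rule gives the product estimate with \(C_s=\sup_p\sum_{i=0}^p\binom pi^{1-s}\). This is finite because \(\binom pi\ge2^{\min\{i,p-i\}}\). The second estimate follows from \(|j|^p/(p!)^s=(|j|^{p/s}/p!)^s\).

(ii) For every \(s'>1\), there is a nonnegative, nonzero, compactly supported function with derivative bounds \(C^{p+1}(p!)^{s'}\) \cite[\S1.3]{hormander}. Rescale it to a probability density with small support, and convolve it with the indicator of an interval or a half-line. Taking \(s'<s\) gives finite norms, since \(\sup_pC^{p+1}(p!)^{s'-s}<\infty\).

(iii) Use \(\ell^{-p}/p!\le e^{1/\ell}\).

(iv) Each component \(v_i/(1+v_1^2+v_2^2)\) extends to a bounded holomorphic function on \(\{v\in\mathbb C^2:\norm{\operatorname{Im}v}<1/2\}\). Cauchy's estimates give \(\norm{D^p\beta}\le C^{p+1}p!\), which suffices because \(s>1\).
\end{proof}

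\section{A Lemma on Exponential Sums}

The following localization argument uses a power of the Fej\'er kernel. It rules out cancellation among the disturbances in Lemma~\ref{lem:excitation}.

\begin{lemma}\label{lem:sums}
Let \(0<\rho\le1\) and \(Q=\lceil2\pi/\rho\rceil\lceil\log_2(2N)\rceil\). Consider a nonempty family of at most \(N\) pairs \((c_k,\vartheta_k)\in\mathbb C\times\mathbb R^d\). Suppose that for all \(k,l\), either \(\operatorname{Re}(c_l\overline{c_k})\ge0\), or some coordinate of \(\vartheta_l-\vartheta_k\) has absolute value in \([\rho,\pi]\). Then some \(j\in\{-Q,\dots,Q\}^d\) satisfies
\[
 \Bigl|\sum_kc_ke^{\ii j\cdot\vartheta_k}\Bigr|\ge\frac12\max_k|c_k|.
\]
\end{lemma}

\begin{proof}
Put \(n=\lceil2\pi/\rho\rceil\) and \(q=\lceil\log_2(2N)\rceil\), and define
\[
 W(x)=\prod_{r=1}^d\Bigl|\frac1n\sum_{i=0}^{n-1}e^{\ii ix_r}\Bigr|^{2q}.
\]
Then \(W\ge0\) and \(W(0)=1\). Also, \(W\) is a convex combination of the functions \(e^{\ii j\cdot x}\) with \(j\in\{-Q,\dots,Q\}^d\). If \(\rho\le|x_r|\le\pi\), the corresponding average has modulus at most \(1/(n|\sin(x_r/2)|)\le1/2\), and so \(W(x)\le1/(2N)\).

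Choose \(k\) with \(|c_k|\) maximal. We may assume \(c_k\ne0\). In the sum
\[
 \operatorname{Re}\sum_lc_l\overline{c_k}\,W(\vartheta_l-\vartheta_k),
\]
the term \(l=k\) equals \(|c_k|^2\), and every other term is at least \(-|c_k|^2/(2N)\). Hence
\(|\sum_lc_lW(\vartheta_l-\vartheta_k)|\ge|c_k|/2\). Expanding \(W\) as a convex combination of exponentials gives the required \(j\).
\end{proof}

\end{document}
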